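# How Tight Is the Logarithmic Relaxation? Discrepancy Bounds for Sums of Positive Products and the Exact Exponent for Event Trees

Claude

*Autonomous unpublished manuscript*

Global optimization algorithms for risk reduction in event and decision trees bound a sum of products from below by taking logarithms and replacing each logarithm by its secant. We study how much this relaxation can lose.

Consider a nonnegative combination of products of positive univariate affine factors, minimized over a box subject to $K\ge1$ linear constraints. Take the worst ratio of the optimal value to the relaxed value over all such combinations and constraints. We show that the logarithm of this ratio is described by two terms. The first, accurate to a factor of two, is the largest sum of $K$ secant errors within one product. The second, accurate to polylogarithmic factors, is $\min\{\kappa,\kappa^2\}$, where $\kappa$ is a matrix norm from discrepancy theory. The degree of the products does not otherwise enter. The upper bound holds for all log-concave factors, including logit probabilities.

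We then consider event trees with $m$ leaves, fixed losses, one investment variable per event, a common probability interval, and fixed $K$. With no restriction on depth, the worst ratio is $m^{\gamma+o(1)}$, where $\gamma$ is a Chernoff information divided by an entropy.

*Subject classifications:* Programming: nonlinear, relaxations. Decision analysis: risk. Mathematics: combinatorics.

## 1 Introduction

The risk of a system described by an event tree is a sum over final outcomes. Each term is a loss multiplied by the probabilities of the failures and successes that lead to it. When investments can change these probabilities and losses, minimizing the risk is a nonconvex problem. A standard way to obtain a lower bound is to write each product as the exponential of a sum of logarithms, and then replace every logarithm by its secant. This paper asks how far the resulting bound can be from the optimal value.

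Sherali et al. (2008a) formulate the allocation problem for event trees, using a logit model for the failure probabilities. Sherali et al. (2008b) add strategic decisions to obtain the decision tree optimization problem DTO. They solve it by branch-and-bound, using a polyhedral form LP($\Omega$) of the logarithmic relaxation within the factorable framework of Sherali and Wang (2001). They quantify the error in approximating one logarithm and prove that the algorithm converges. The tightness of the relaxation as a whole is supported by computation.

Several authors analyze relaxations of products. Ryoo and Sahinidis (2001) compare bounding schemes for multilinear functions, including the logarithmic one. Adams et al. (2019) bound the error of convexifying a monomial in terms of its degree, and Lee et al. (2026) study the convex hull of a single monomial. Luedtke et al. (2012) compare term-by-term relaxations with convex hulls. For bilinear functions, Boland et al. (2017) show that the corresponding ratio of additive gaps can be of order $\sqrt n$ and no larger. For separable problems, Aubin and Ekeland (1976) and Udell and Boyd (2016) bound the gap by the number of coupling constraints times the nonconvexity of one component. After the logarithmic transformation, however, every product is a coupling constraint. These approaches therefore yield ratios that are exponential in the degree or in the number of products.

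Our main result (Proposition 4) identifies the relevant parameter as the *discrepancy* of the matrix of logarithmic ranges. For affine factors, it gives upper and lower bounds for every system of products and every box on which the factors are positive. The two bounds agree up to polylogarithmic factors in the exponent. Our second result (Proposition 7) determines the exact growth exponent for event trees with a common probability interval and a fixed number of constraints.

We borrow several ideas from discrepancy theory. The volume argument in Section 3.2 is due to Lovász et al. (1986), and the link between discrepancy and factorization norms is due to Matoušek et al. (2020). The rounding in Section 3.1 follows the approach begun by Bansal (2010), in the potential-function form of Levy et al. (2017) and Pesenti and Vladu (2023). Discrepancy along the paths of a tree is studied by Bansal et al. (2022).

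Section 2 defines the relaxation and relates it to LP($\Omega$). Section 3 treats general sums of products, and Section 4 treats event trees. Section 5 summarizes the results and their limitations.

## 2 Model Formulation and Relaxation

We scale each variable to the unit interval and use the following notation.

- $x\in[0,1]^n$: the decision vector. A coordinate is *fractional* if it lies in $(0,1)$.
- $g_{ji}:[0,1]\to(0,\infty)$: the factor that variable $i$ contributes to product $j$, for $j=1,\dots,m$. We assume that $\ln g_{ji}$ is continuous and concave. An absent factor is identically 1.
- $\psi_j(x)=\prod_i g_{ji}(x_i)$: the $j$th product.
- $a_{ji}=\ln g_{ji}(1)-\ln g_{ji}(0)$: the signed logarithmic range of a factor. These numbers form the $m\times n$ matrix $A$, with rows $a_j$.
- $\tilde\psi_j(x)=\psi_j(0)\exp(a_j\cdot x)$: the product after each $\ln g_{ji}$ is replaced by its secant.
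- $E_{ji}=\max_{t\in[0,1]}\{\ln g_{ji}(t)-\ln g_{ji}(0)-a_{ji}t\}$: the secant error of a factor.
- $\eta_k=\max_j\max_{|S|\le k}\sum_{i\in S}E_{ji}$: the largest sum of $k$ secant errors within one product.

Given coefficients $c\ge0$, $c\neq0$, and a matrix $B$ with $K$ rows, the sum-of-products problem and its logarithmic relaxation are

$$\textbf{SP:}\quad v=\min\Big\{f(x)\equiv\sum_jc_j\psi_j(x):\ Bx\le b,\ x\in[0,1]^n\Big\},$$

$$\textbf{LR:}\quad \tilde v=\min\Big\{\tilde f(x)\equiv\sum_jc_j\tilde\psi_j(x):\ Bx\le b,\ x\in[0,1]^n\Big\}.$$

Problem LR is convex. The secants are exact at the end-points, so

$$\tilde\psi_j(x)\le\psi_j(x)\le e^{\eta_k}\tilde\psi_j(x)\quad\text{whenever $x$ has at most $k$ fractional coordinates.}\tag{1}$$

For a given system of factors, define the **gap** $G_K$ as the supremum of $v/\tilde v$ over all $c$ and all feasible systems of $K$ linear inequalities.

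**Remark 1.** Two bounds are immediate. Keeping the relaxed optimum $\lambda$ gives the *degree bound* $\ln G_K\le\eta_n$. Moving to a vertex of $\{x\in[0,1]^n:Ax=A\lambda,\ Bx=B\lambda\}$ gives the *Shapley–Folkman bound* $\ln G_K\le\eta_{m+K}$.

For an affine factor with $|a_{ji}|=\Delta>0$, differentiation gives

$$E_{ji}=E(\Delta)\equiv\ln(e^\Delta-1)-\ln\Delta+\frac{\Delta}{e^\Delta-1}-1 .$$

The same expression occurs as a tangent error in Proposition 1 of Sherali et al. (2008b). □

### 2.1 Relationship to LP($\Omega$)

Consider Problem DTO on its initial box $\Omega$, with $M$ event-related resources, $N$ consequence-related resources, and a budget. The branching rules of Sherali et al. (2008b) settle the binary decisions first. Accordingly, we fix a binary strategy, discard the unreachable nodes, and omit the constant decision cost.

For an event with probability interval $[p^l,p^u]$, put

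$$\alpha=\ln\frac{p^u}{p^l},\qquad\beta=\ln\frac{1-p^l}{1-p^u},\qquad\tilde p(t)=p^le^{\alpha t},\qquad\tilde q(t)=(1-p^l)e^{-\beta t}.\tag{2}$$

Let $x_i$ be the relative position of the event's logit within its range. Its failure probability is then $\tilde p(x_i)/(\tilde p(x_i)+\tilde q(x_i))$. This probability and its complement are log-concave in $x_i$, and their relaxations are $\tilde p(x_i)$ and $\tilde q(x_i)$. Each loss is an affine factor in its own relative position. In both cases, $x_i=1$ corresponds to no investment.

**Proposition 1.** Let $v$ and $\tilde v$ be the minima of $f$ and $\tilde f$ over the feasible allocations of DTO for a fixed strategy. If the tangential supports in LP($\Omega$) have error at most $\epsilon$, then
$$e^{-\epsilon}\tilde v\le v[\mathrm{LP}(\Omega)]\le\tilde v .$$
If the side polyhedron $\mathscr P$ is the nonnegative orthant, then $v\le G_{M+N+2}\,\tilde v$.

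**Proof.** In LP($\Omega$), each event has variables $y_1$ and $y_2$ representing $\ln p$ and $\ln(1-p)$. Let $t$ be the relative position of $p$ in its interval. The secant constraints read $y_1\ge\ln\tilde p(t)$ and $y_2\ge\ln\tilde q(t)$. The logit equation says that $y_1-\ln\tilde p(x_i)$ and $y_2-\ln\tilde q(x_i)$ have a common value. This value is at least $\max\{\alpha(t-x_i),\,\beta(x_i-t)\}\ge0$.

Together with the secant constraints for the losses, this shows that the variable representing $\ln\psi_j$ is at least $\ln\tilde\psi_j(x)$. The variable representing $\psi_j$ is therefore at least $e^{-\epsilon}\tilde\psi_j(x)$. Conversely, taking $t=x_i$ and setting the logarithms of the factors to their secant values gives a feasible solution of value $\tilde f(x)$.

For the last claim, let $\lambda$ be the position vector of an allocation attaining $\tilde v$. At each node with $\lambda_i<1$, scale the allocated resources by $(1-x_i)/(1-\lambda_i)$. The $M+N+1$ resource and budget restrictions become linear in $x$. The further inequality $\sum_{i:\lambda_i=1}(1-x_i)\le0$ holds the other nodes fixed. The point $\lambda$ satisfies these $M+N+2$ inequalities, and every point of the box that satisfies them corresponds to a feasible allocation. □

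## 3 The Gap for General Sums of Products

To avoid trivial cases, assume that $m\ge2$ and $A\ne0$. We use two quantities associated with $A$.

- The *factorization norm* $\kappa$, usually written $\gamma_2(A)$, is the least number such that $A=UV$, where the rows of $U$ have Euclidean norm at most 1 and the columns of $V$ have norm at most $\kappa$. It can be computed by semidefinite programming, and $|a_{ji}|\le\kappa$.
- The *determinant bound* $\delta$ is the maximum of $|\det A'|^{1/k}$ over all $k$ and all $k\times k$ submatrices $A'$ of $A$.

Matoušek et al. (2020) prove that, for an absolute constant $c_1$,

$$\delta\le\kappa\le c_1\,\delta\,\ln(n+1).\tag{3}$$

They also show that $\kappa$ agrees with the hereditary discrepancy of $A$ up to polylogarithmic factors.

### 3.1 Upper Bounding Scheme

By (1), we would like to move almost every variable to a bound without increasing the relaxed products by much. The next result does so while preserving the linear constraints exactly.

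**Proposition 2.** Let $\lambda\in[0,1]^n$, let $w$ be a probability vector on $\{1,\dots,m\}$, and let $\tau>0$. There is an $x\in[0,1]^n$ with $Bx=B\lambda$ and at most $2K$ fractional coordinates such that

$$\sum_jw_j\exp\big(\tau a_j\cdot(x-\lambda)\big)\le(n+1)^{\tau^2\kappa^2/2}.\tag{4}$$

**Proof.** Put $Q(x)=4\sum_ix_i(1-x_i)$, and let $x$ minimize

$$\Phi(x)=\frac1\tau\ln\sum_jw_j\exp\big(\tau a_j\cdot(x-\lambda)\big)+\frac{\tau\kappa^2}{2}\ln\big(1+Q(x)\big)$$

over $\{x\in[0,1]^n:Bx=B\lambda\}$. The second term is nonnegative, and $\Phi(x)\le\Phi(\lambda)\le\frac12\tau\kappa^2\ln(n+1)$. Hence (4) holds.

Let $S$ be the set of fractional coordinates of $x$, and suppose that $s\equiv|S|\ge2K+1$. The vectors $u$ that are supported on $S$ and satisfy $Bu=0$ form a subspace $L$ with
$$\dim L\ge s-K\ge(s+1)/2.$$

Let $\nu$ be the probability vector proportional to $w_j\exp(\tau a_j\cdot(x-\lambda))$, and put $D=\operatorname{diag}(\sqrt{\nu_j})$. The second derivative of the first term of $\Phi$ along $u$ is $\tau$ times the variance of $a_j\cdot u$ under $\nu$. It is therefore at most $\tau\|DAu\|^2$. Also, $Q(x)\le s$, and the second derivative of $Q$ along a unit vector is $-8$. Thus, for a unit vector $u\in L$,

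$$u^T\nabla^2\Phi(x)\,u\le\tau\|DAu\|^2-\frac{4\tau\kappa^2}{s+1}.\tag{5}$$

Let $A_S$ and $V_S$ consist of the columns indexed by $S$. The sum of the singular values of $DA_S=(DU)V_S$ is at most
$$\|DU\|_F\,\|V_S\|_F\le\kappa\sqrt s.$$
Restriction to $L$ cannot increase this sum. Hence some unit vector $u\in L$ has $\|DAu\|\le2\kappa\sqrt s/(s+1)$. For this vector, (5) gives

$$u^T\nabla^2\Phi(x)\,u\le4\tau\kappa^2\Big[\frac{s}{(s+1)^2}-\frac1{s+1}\Big]=-\frac{4\tau\kappa^2}{(s+1)^2}<0.\tag{6}$$

Both $u$ and $-u$ are feasible directions, which contradicts the minimality of $x$. □

**Corollary 1.** For every $\lambda\in[0,1]^n$, there is an $x\in[0,1]^n$ with $Bx=B\lambda$ and at most $2K$ fractional coordinates such that

$$\psi_j(x)\le\exp\Big(\eta_{2K}+\kappa\sqrt{2\ln m\,\ln(n+1)}\Big)\,\tilde\psi_j(\lambda),\quad\forall j.$$

**Proof.** Take $w_j=1/m$ in (4). Then
$$a_j\cdot(x-\lambda)\le\frac{\ln m}{\tau}+\frac{\tau\kappa^2}{2}\ln(n+1),\quad\forall j.$$
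Choose $\tau$ so that $\tau\kappa=\sqrt{2\ln m/\ln(n+1)}$, and apply (1). □

Since Corollary 1 controls each product separately, it also applies to minimizing the maximum risk, an extension proposed by Sherali et al. (2008b).

**Remark 2.** The point in Corollary 1 can be found without minimizing $\Phi$ globally. Start at $\lambda$. While more than $2K$ coordinates are fractional, compute the singular vector $u$ used in (6), and orient it so that $\nabla\Phi\cdot u\le0$. Move a distance $\sigma$ along $u$, stopping early if a coordinate reaches a bound.

Since $|a_j\cdot u|\le\kappa\sqrt n$ and $|\nabla Q\cdot u|\le4\sqrt n$, the third derivative of $\Phi$ along $u$ is at most $c_0\tau\kappa^2n^{3/2}(1+\tau\kappa)$ on the box, for an absolute constant $c_0$. Take $1/\sigma=c_0(n+1)^{7/2}(1+\tau\kappa)$. By (6) and Taylor's theorem, a step of length $h\le\sigma$ reduces $\Phi$ by at least $\tau\kappa^2h^2/(n+1)^2$.

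At most $n$ steps stop early, and $\Phi\ge-\kappa n$ throughout. For the value of $\tau\kappa$ in Corollary 1, the number of steps is therefore polynomial in $m$ and $n$. □

### 3.2 Lower Bounds and the Main Result

Let $\operatorname{conv}f$ denote the convex envelope of $f$ on $[0,1]^n$. Let $\Gamma$ be the supremum of $\operatorname{conv}f(\lambda)/\tilde f(\lambda)$ over all $c$ and $\lambda$.

**Proposition 3.** Suppose that every factor is affine and that $K\ge1$. Then

$$G_K\ge G_1\ge\Gamma\ge\cosh\frac{\delta}{4e}\qquad\text{and}\qquad G_K\ge e^{\eta_K}.$$

**Proof.** Clearly $G_K\ge G_1$. The function $f$ is multilinear, so its convex envelope is polyhedral. Moreover, $\operatorname{conv}f(\lambda)$ is the minimum of $\mathbb Ef(X)$ over random vertices $X$ of the box with mean $\lambda$ (Rikun 1997).

Choose an affine function $\ell\le f$ with $\ell(\lambda)=\operatorname{conv}f(\lambda)$. Under the single constraint $\ell(x)\ge\ell(\lambda)$, we have $v\ge\operatorname{conv}f(\lambda)$ and $\tilde v\le\tilde f(\lambda)$. Hence $G_1\ge\Gamma$.

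Next, let $A'$ be a $k\times k$ submatrix attaining $\delta$, with row set $J$ and column set $S$. Define

$$r=\max_{\lambda\in[0,1]^S}\ \min_{z\in\{0,1\}^S}\ \frac1k\|A'(z-\lambda)\|_1 .$$

The integer translates of $\{y:\|A'y\|_1\le kr\}$ cover $\mathbb R^S$. The volume of this set, $(2kr)^k/(k!\,\delta^k)$, is therefore at least 1. Since $k!\ge(k/e)^k$, we obtain $r\ge\delta/(2e)$.

Take a maximizing $\lambda$ and extend it by zeros. Set $c_j=1/(k\tilde\psi_j(\lambda))$ for $j\in J$, and $c_j=0$ otherwise, so that $\tilde f(\lambda)=1$. Let $X$ attain $\operatorname{conv}f(\lambda)$. It necessarily vanishes outside $S$. Choose $j\in J$ uniformly and independently of $X$, and put $Y=a_j\cdot(X-\lambda)$. Then
$$\operatorname{conv}f(\lambda)=\mathbb Ee^Y,\qquad\mathbb EY=0,\qquad\mathbb E|Y|\ge r.$$

The positive and negative parts $Y^+$ and $Y^-$ thus have a common mean $\mu\ge r/2$. Using $e^Y=e^{Y^+}+e^{-Y^-}-1$ and Jensen's inequality,

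$$\mathbb Ee^Y\ge2\cosh\mu-1\ge\cosh\frac{\delta}{4e}.$$

Finally, take as objective the single product that attains $\eta_K$. For each of its (at most) $K$ selected nonconstant factors, let $t_i$ attain $E_{ji}$. Impose $x_i\ge t_i$ if $a_{ji}>0$, and $x_i\le t_i$ if $a_{ji}<0$. By monotonicity, SP and LR have a common minimizer, at which their ratio is $e^{\eta_K}$. □

**Proposition 4. (Main Result)**

(a) For log-concave factors and every $K\ge0$,

$$\ln G_K\le\eta_{2K}+\min\Big\{\tfrac12\kappa^2\ln(n+1),\ \kappa\sqrt{2\ln m\,\ln(n+1)}\Big\}.$$

(b) There is an absolute constant $c_2>0$ such that, for affine factors and every $K\ge1$,

$$\frac{\eta_K}{2}+c_2\,\frac{\min\{\kappa,\kappa^2\}}{\ln^2(n+1)}\ \le\ \ln G_K\ \le\ 2\eta_K+\sqrt2\,\min\{\kappa,\kappa^2\}\,\ln(m+n).$$

**Proof.** Let $\lambda$ solve LR. Apply Proposition 2 with $\tau=1$ and $w_j=c_j\tilde\psi_j(\lambda)/\tilde v$. This gives a feasible $x$ with at most $2K$ fractional coordinates and $\tilde f(x)\le(n+1)^{\kappa^2/2}\tilde v$. The first bound in (a) follows from (1), and the second follows from Corollary 1.

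The upper bound in (b) follows from (a), because $\eta_{2K}\le2\eta_K$. For the lower bound, average the logarithms of the two bounds in Proposition 3. Then use $\ln\cosh y\ge\frac13\min\{y,y^2\}$ for $y\ge0$, together with (3). □

### 3.3 Comparison with Other Relaxations

The lower bound is not peculiar to the use of logarithms.

**Corollary 2.** Suppose that the factors are affine. Consider any relaxation that replaces each $\psi_j$ by a convex underestimator valid on the whole box. Its value is at most $e^{\eta_1}\tilde v$. The lower bound in Proposition 4(b), reduced by $\eta_1$, therefore applies to it as well.

**Proof.** For one product and one constraint, LR has an optimal vertex with at most one fractional coordinate. Hence $G_1\le e^{\eta_1}$ for that product. The argument for $\Gamma\le G_1$ in Proposition 3 then gives $\operatorname{conv}\psi_j\le e^{\eta_1}\tilde\psi_j$. Sum over $j$. □

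In the worst case, no polynomial-time method does much better unless P = NP. We use the following theorem of Charikar et al. (2011). For some $c_3>0$, given $O(n)$ subsets $S$ of an $n$-element set, it is NP-hard to distinguish between these two cases:

- Some $\chi\in\{-1,1\}^n$ has $\chi(S)\equiv\sum_{i\in S}\chi_i=0$ for every $S$.
- Every $\chi\in\{-1,1\}^n$ has $|\chi(S)|\ge c_3\sqrt n$ for some $S$.

**Proposition 5.** Consider the instances of SP with $K=0$, $m=O(n)$, and affine factors satisfying $|a_{ji}|\le\ln2$. Problem LR approximates $v$ within a factor $2^{O(\sqrt n\log n)}$. For some $c_4>0$, approximating $v$ within $2^{c_4\sqrt n}$ is NP-hard.

**Proof.** We have $\kappa\le\sqrt n\ln2$, so the first claim follows from Proposition 4(a).

For the second, we may assume that every set has even size, since otherwise the first case is impossible. For each set $S$, include the terms
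$$2^{-|S|/2}\prod_{i\in S}(1+x_i)\qquad\text{and}\qquad2^{-|S|/2}\prod_{i\in S}(2-x_i).$$
The objective is multilinear and is minimized at a vertex. With $\chi=2x-\mathbf 1$, the two terms there equal $2^{\chi(S)/2}$ and $2^{-\chi(S)/2}$. Thus $v=O(n)$ in the first case, and $v\ge2^{c_3\sqrt n/2}$ in the second. □

### 3.4 Illustrative Examples

Let all nonconstant factors be affine, with $|a_{ji}|=\Delta$.

- **Variables of low frequency.** If each variable occurs in at most $t$ products, the factorization $A=IA$ gives $\kappa\le\Delta\sqrt t$. Hence $\ln G_K\le2KE(\Delta)+\Delta\sqrt{2t\ln m\,\ln(n+1)}$, whatever the degrees.
- **Successive safety barriers.** Suppose that product $j$ consists of the first $j$ factors, for $j=1,\dots,n$. Both bounds in Remark 1 equal $nE(\Delta)$. Splitting each prefix into dyadic intervals gives $\kappa\le\Delta(1+\log_2n)$. Hence $\ln G_K\le2KE(\Delta)+O(\Delta\log^2n)$.
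- **Hadamard patterns.** If $A/\Delta$ is an $n\times n$ Hadamard matrix, then $\delta=\kappa=\Delta\sqrt n$. One constraint already produces a gap of at least $\cosh(\Delta\sqrt n/(4e))$.

## 4 The Exact Exponent for Event Trees

Consider an event tree with $m\ge2$ leaves and fixed losses $c_j$. Each event node $i$ has a failure arc, a success arc, and its own variable $x_i$. Its failure probability is $P(x_i)$, where $P$ is a continuous map of $[0,1]$ onto $[p^l,p^u]\subset(0,1)$ with $P(0)=p^l<p^u=P(1)$. We assume that $\ln P$ and $\ln(1-P)$ are concave. The logit and affine models both qualify.

In the notation of (2), we have $P\ge\tilde p$ and $1-P\ge\tilde q$. Put $\Delta=\alpha+\beta$ and $\pi=\beta/\Delta$, and define

$$H=-\pi\ln\pi-(1-\pi)\ln(1-\pi),\qquad C=\pi\ln\frac\pi{p^l}+(1-\pi)\ln\frac{1-\pi}{1-p^l},\qquad\gamma=\frac CH.\tag{7}$$

Since $\pi\alpha=(1-\pi)\beta$,

$$\pi\ln\tilde p(t)+(1-\pi)\ln\tilde q(t)=-(H+C),\quad\forall t\in\mathbb R.\tag{8}$$

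The function $\tilde p+\tilde q$ is strictly convex and equals 1 at $t=0$ and $t=1$. It is therefore less than 1 exactly on $(0,1)$. By (8) and the weighted arithmetic-geometric mean inequality, its minimum is $e^{-C}$. Thus $C>0$, and $C$ is the Chernoff information between the Bernoulli distributions with parameters $p^l$ and $p^u$.

In the logit model, $C$ is also the secant error of one event. The degree bound for a tree of depth $h$ is therefore $e^{Ch}$, which can be exponential in $m$. We show that, with a fixed number of constraints, $h$ can essentially be replaced by $(\ln m)/H$. Throughout this section, constants depend only on $p^l$ and $p^u$.

### 4.1 A Convex Decomposition

Fix a relaxed point $\lambda$, and let $m_k$ be the number of leaves in the subtree rooted at node $k$. For the arc from event $i$ to its child $k$, define the *excess*

$$\xi_{ik}(t)=\begin{cases}\ln\dfrac{P(t)}{\tilde p(\lambda_i)}-\gamma\ln\dfrac{m_i}{m_k}&\text{for a failure arc,}\\[3mm]\ln\dfrac{1-P(t)}{\tilde q(\lambda_i)}-\gamma\ln\dfrac{m_i}{m_k}&\text{for a success arc.}\end{cases}$$

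We always have $\xi_{ik}(t)\le\Delta$. For $t\in\{0,1\}$, the first term equals $\alpha(t-\lambda_i)$ on a failure arc and $-\beta(t-\lambda_i)$ on a success arc. Along the path from the root to leaf $j$,

$$\sum\xi_{ik}(x_i)=\ln\frac{\psi_j(x)}{\tilde\psi_j(\lambda)}-\gamma\ln m.\tag{9}$$

**Proposition 6.** The point $\lambda$ is a convex combination of points $x$ of the box for which every directed path has total excess at most $W$, where $W=O(\ln(2\ln m))$. If only paths starting at the root are considered, we may take $W=O(1)$.

**Proof.** We construct a random point $X$ with finitely many values and mean $\lambda$, such that every realization has the stated property. Let $\varepsilon=\min\{1/2,\,e^{-\Delta/\gamma}\}$. Call event $i$ *unbalanced* if it has a child $k$ with $m_k<\varepsilon m_i$, and *balanced* otherwise. The two kinds of events are treated independently.

*Step 1: Unbalanced events.* Put $b_i=\alpha$ if the larger child of $i$ is reached by the failure arc, and $b_i=-\beta$ otherwise. We choose $X_i\in\{0,1\}$ with mean $\lambda_i$, working down from the root. Let $Z_k$ be the sum of $b_i(X_i-\lambda_i)$ over the unbalanced proper ancestors $i$ of node $k$. We maintain the invariant that the support of $Z_k$ has diameter at most $\Delta$.

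At event $i$, assign the larger of the two possible increments to the lowest quantile of $Z_i$ having the required probability, splitting an atom if necessary. Two outcomes that receive the same increment keep their distance. If $z\le z'$ receive different increments, their new difference is $z+|b_i|-z'\in[-\Delta,\Delta]$. The invariant is thus preserved. Since $\mathbb EZ_k=0$, it implies $|Z_k|\le\Delta$.

The arc to the larger child has excess at most $b_i(X_i-\lambda_i)$. On the other arc, the first term of the excess is larger by at most $\Delta$, while the subtracted term is at least $\gamma\ln(1/\varepsilon)\ge\Delta$. So the same bound holds for that arc. The unbalanced events therefore contribute at most $2\Delta$ to any directed path.

*Step 2: A safe value for each event.* Let $u$ be the fraction of the leaves below $i$ that lie below its failure arc. Write $\tilde p,\tilde q$ for $\tilde p(\lambda_i),\tilde q(\lambda_i)$. The weighted arithmetic-geometric mean inequality, (8), and the inequality $-\pi\ln u-(1-\pi)\ln(1-u)\ge H$ give

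$$\tilde p\,u^{-\gamma}+\tilde q\,(1-u)^{-\gamma}\ \ge\ e^{-C+\gamma H}=1\ \ge\ \tilde p+\tilde q .$$

By continuity, and because $[\tilde p,1-\tilde q]\subseteq[p^l,p^u]$, there is an $x_i^*\in[0,1]$ with

$$\tilde p\le P(x_i^*)\le\tilde p\,u^{-\gamma},\qquad\tilde q\le1-P(x_i^*)\le\tilde q\,(1-u)^{-\gamma}.$$

Both arcs have nonpositive excess at $x_i^*$. Furthermore,

$$p^l(1+\alpha x_i^*)\le P(x_i^*)\le1-\tilde q\le p^l+(1-p^l)\beta\lambda_i,$$

$$(1-p^u)\big(1+\beta(1-x_i^*)\big)\le1-P(x_i^*)\le1-\tilde p\le1-p^u+p^u\alpha(1-\lambda_i).$$

Hence there is a constant $\rho\ge1$ such that

$$x_i^*\le\rho\lambda_i\qquad\text{and}\qquad1-x_i^*\le\rho(1-\lambda_i).\tag{10}$$

*Step 3: Balanced events.* Each child $k$ of a balanced event $i$ has $m_k\le(1-\varepsilon)m_i$. Thus $\gamma\ln(m_i/m_k)\ge d\equiv\gamma\varepsilon$, and a path contains at most $T=(\ln m)/\varepsilon$ balanced events. Put

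$$\theta=\min\Big\{\frac1{2\rho},\frac d{4\Delta}\Big\},\qquad\tau=\frac{4d}{\Delta^2},\qquad R=\frac1\tau\ln\frac{T^2}\theta .$$

Give each balanced event $i$ an independent Bernoulli variable $Y_i$, whose mean $\lambda_i'$ is specified below. Call a node *flagged* if the sum of $\xi_{ik}(Y_i)$ over the balanced events of some subpath above it exceeds $R$. All descendants of a flagged node are flagged.

Let $\theta_i$ be the probability that $i$ is flagged. This depends only on the proper ancestors of $i$. Working down from the root, define

$$\lambda_i'=\frac{\lambda_i-\theta_ix_i^*}{1-\theta_i},\qquad X_i=\begin{cases}x_i^*&\text{if $i$ is flagged,}\\Y_i&\text{otherwise.}\end{cases}$$

We show inductively that $\theta_i\le\theta$. Whenever this holds, (10) gives $\lambda_i'\in[0,1]$, and $|\lambda_i'-\lambda_i|\le2\theta\le d/(2\Delta)$. Consequently, $\xi_{ik}(Y_i)$ has mean at most $-d/2$ and lies in an interval of length $\Delta$. The lemma of Hoeffding (1963) yields

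$$\mathbb E\exp\big(\tau\xi_{ik}(Y_i)\big)\le\exp\big(-\tau d/2+\tau^2\Delta^2/8\big)=1.\tag{11}$$

Suppose that (11) holds at all balanced proper ancestors of a node. Each of the at most $T^2$ relevant sums above it exceeds $R$ with probability at most $e^{-\tau R}$. The node is then flagged with probability at most $\theta$, which completes the induction. By construction, $\mathbb EX_i=\lambda_i$.

On any directed path, the unflagged balanced events come first. All but the last of them contribute at most $R$ in total, because the last is unflagged. The last contributes at most $\Delta$. Flagged events contribute at most zero, by Step 2. Together with Step 1, this gives $W=R+3\Delta$.

For the final claim, define the flags using only subpaths that start at the root, and take $R=\tau^{-1}\ln(1/\theta)$. By (11), the exponentials of $\tau$ times the partial sums form a nonnegative supermartingale. Its maximal inequality gives $\theta_i\le\theta$, and the rest of the proof is unchanged. □

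### 4.2 Restoring Feasibility

We use the following theorem of Stromquist and Woodall (1985). Given $k$ nonatomic probability measures on an interval and a number $\theta\in[0,1]$, some union of at most $k$ subintervals has measure $\theta$ under all of them.

**Proposition 7.** For the event trees of this section and $K\ge1$, let $G_K(m)$ be the largest gap over all trees with $m$ leaves. There are constants $c_5,c_6>0$, depending only on $p^l$ and $p^u$, such that

$$c_5\,m^\gamma\ \le\ G_K(m)\ \le\ m^\gamma\,(2\ln m)^{c_6K^2}.$$

Moreover, $G_1(m)$ and the largest value of $\operatorname{conv}f/\tilde f$ are both $\Theta(m^\gamma)$.

**Proof.** *Upper bounds.* Let $\lambda$ solve LR. By Proposition 6 and Carathéodory's theorem, $B\lambda$ is a convex combination of $Bx^0,\dots,Bx^K$, where each $x^r$ has excess at most $W$ on every directed path. We splice these points together.

Number the events $1,\dots,n$ so that ancestors precede descendants, and represent event $i$ by the interval $(i-1,i]$. Regard each $x^r$, and the sequence of columns of $B$, as step functions $x^r(t)$ and $B(t)$ on $(0,n]$.

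Consider any step function $y$ and any $\theta\in[0,1]$. Add a large constant to each of the $K$ components of $B(t)(x^r(t)-y(t))$, and normalize to obtain probability densities. Apply the Stromquist–Woodall theorem to these densities and the uniform density. On the resulting union of at most $K+1$ intervals, replace $y$ by $x^r$. This changes $\int By$ to $(1-\theta)\int By+\theta Bx^r$.

Starting from $y=x^0$ and doing this for $r=1,\dots,K$ with suitable values of $\theta$, we reach $\int By=B\lambda$. At most $J=2K(K+1)$ cut points are used. Put
$$x_i=\int_{i-1}^iy(t)\,dt .$$
Then $x\in[0,1]^n$ and $Bx=B\lambda$.

At most $J$ events have a cut point in the interior of their interval. The others form at most $J+1$ blocks of consecutive indices, and on each block $x$ agrees with some $x^r$. Indices increase along a directed path, so each block meets it in a subpath. The total excess of the path is therefore at most $(J+1)W+J\Delta$. By (9),

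$$\psi_j(x)\le m^\gamma\,e^{(J+1)W+J\Delta}\,\tilde\psi_j(\lambda),\quad\forall j,$$

which proves the stated upper bound.

Now use the last claim of Proposition 6. Every point $x$ in that decomposition satisfies $f(x)\le O(m^\gamma)\tilde f(\lambda)$. Averaging gives the bound for $\operatorname{conv}f(\lambda)$, at any $\lambda$. If $K=1$, at least one of these points satisfies the constraint, so $G_1(m)=O(m^\gamma)$.

*Lower bound.* Choose $t^*\in\mathbb R$ with $\tilde p(t^*)=\pi^{1+\gamma}$. Since $H+C=(1+\gamma)H$, Equation (8) gives $\tilde q(t^*)=(1-\pi)^{1+\gamma}$. These two numbers sum to less than 1, so $t^*\in(0,1)$.

Build a tree by the rule of Tunstall (1967). Give the root weight 1. Repeatedly split a leaf of largest weight $\omega$ into a failure child of weight $\pi\omega$ and a success child of weight $(1-\pi)\omega$, until there are $m$ leaves. Put $\pi_0=\min\{\pi,1-\pi\}$. The largest leaf weight never increases, so every final leaf weight $\omega_j$ is at least $\pi_0$ times the largest one. Since the weights sum to 1, each is at most $1/(\pi_0m)$.

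Let every loss be 1, and use only redundant constraints. Then $f\equiv1$, whereas

$$\tilde f(t^*,\dots,t^*)=\sum_j\omega_j^{1+\gamma}\le(\pi_0m)^{-\gamma}.$$

This proves all the lower bounds, with $c_5=\pi_0^\gamma$. □

**Remark 3.** If the losses are also variable, we may leave the loss variables at their relaxed values. Each product contains one loss, so the upper bounds grow by at most the exponential of the largest secant error of a loss.

Propositions 1 and 7 therefore apply to DTO with a fixed strategy, a common probability interval, and $\mathscr P$ equal to the nonnegative orthant. Suppose that $M$ and $N$ are fixed, and that the loss ratios $l_j^u/l_j^l$ and the tangent error are bounded. Then the worst ratio of the minimal risk to $v[\mathrm{LP}(\Omega)]$ is $m^{\gamma+o(1)}$. □

### 4.3 Numerical Illustration

Table 1 evaluates (7) for the interval used in the gas-line study of Sherali et al. (2008b), and for the upper subintervals produced by two successive splits at the geometric mean.

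Table 1: The constants in (7).

| $[p^l,p^u]$ | $C$ | $H$ | $\gamma$ |
|---|---|---|---|
| $[10^{-4},10^{-2}]$ | 0.00457 | 0.0154 | 0.297 |
| $[10^{-3},10^{-2}]$ | 0.00243 | 0.0256 | 0.095 |
| $[10^{-2.5},10^{-2}]$ | 0.00097 | 0.0364 | 0.027 |

For trees as shallow as those in that study, the degree bound $e^{Ch}$ on the event factors is already close to 1. Proposition 7 is an asymptotic statement that matters for deep trees, and we have not optimized its constants.

## 5 Summary and Conclusions

For nonnegative combinations of products of positive affine factors, we have determined the logarithm of the worst-case gap of the logarithmic relaxation, up to polylogarithmic factors. The $K$ linear constraints contribute between $K$ and $2K$ secant errors. The remaining loss is governed by the discrepancy of the matrix of logarithmic ranges. The upper bound extends to log-concave factors. It thus covers logit probabilities, including the case in which one investment affects the same safety feature at several event-points.

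For event trees with fixed losses, separate investments, a common probability interval, and a fixed number of constraints, the worst-case gap is $m^{C/H+o(1)}$.

These results have several limitations. They concern nonnegative coefficients, strictly positive factors, and a fixed binary strategy. They are worst-case statements over the coefficients and constraints, and they do not bound the number of branch-and-bound nodes. It remains open to narrow the logarithmic factors in Proposition 4, to decide whether the logarithmic factor in Proposition 7 is needed for $K\ge2$, and to analyze relaxations in which the strategic decisions are fractional.
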